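\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xo}{\xi^{\mathrm{out}}}
\newcommand{\xin}{\xi^{\mathrm{in}}}

\begin{document}

\title{An Elementary Derivation of a Corrected Exogeneity Test with Berkson Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Prices in household data are often group averages, and so carry
Berkson errors. Blundell, Horowitz and Parey (2019) test the exogeneity of such
a price with a kernel statistic, and approximate its null distribution by a
weighted sum of chi-square variables. As stated, the approximation is false: in
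a linear demand model with an exogenous price, the rejection probability can
tend to one. This paper corrects the statement and gives an elementary proof.
If the residual has conditional mean zero and positive variance, and the
weights are computed from its conditional variance, then the approximation
holds uniformly exactly when the omitted weights sum to $o_p(h)$, where $h$ is
the bandwidth. The main regularity conditions are a root-$n$ consistent
estimator, a residual that is Lipschitz in mean in the parameter, a bounded
design density, $h\to0$ and $nh^2\to\infty$. The proof uses no empirical
process theory, and no central limit theorem for martingales, $U$-statistics or
vectors of growing dimension.

\bigskip
\noindent\textbf{JEL:} C12, C14, C21

\medskip
\noindent\textbf{Keywords:} exogeneity test, Berkson errors, quantile
restrictions, Lindeberg method.
\end{abstract}

\section{Introduction}

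Household surveys seldom record the price that each household pays, and applied
work usually substitutes a local average. Quantity demanded is then
\begin{equation}\label{model}
Q=G(P+\epsilon,Y,U),
\end{equation}
where $P$ is the average price, $\epsilon$ is an unobserved Berkson error, $Y$
is income and $U$ is unobserved taste. \citet{BHP}, henceforth BHP, estimate $G$
by maximum likelihood and use an instrument $W$ to test whether $P$ is
exogenous. The limit theorem of their paper, stated in its Section 4 and derived
in its Appendix A.2, is that the test statistic $T_n$ can be approximated under
the null hypothesis by a weighted sum of $L_n$ chi-square
variables.\footnote{All references to BHP are to the arXiv version dated August
2019. I have not compared it with the journal version.}

This paper gives a short proof of that approximation in corrected form. The
printed statement cannot be proved, because it is false. Berkson errors can
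shift the mean of BHP's residual away from zero. When the mean stays at zero,
they can lower the variance. In addition, BHP's rule for $L_n$ allows almost all
of the chi-square sum to be discarded. One linear model with normal errors
exhibits all three failures.

The corrected theorem applies to residuals of BHP's type that have conditional
mean zero and positive variance. It gives both of BHP's conclusions, each under a necessary
and sufficient condition on $L_n$. It covers their statistic and their weights
when there is no Berkson error. With Berkson errors it covers their statistic,
with new weights, whenever their moment condition is true. It also covers their
weights after one integral in the statistic is moved inside an indicator,
provided that $U$, $\epsilon$ and $(P,Y,W)$ are independent. Several of BHP's
hypotheses are not needed: asymptotic normality of the estimator, second
derivatives of $G^{-1}$, the logarithmic factor in the bandwidth condition, and
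the upper bound on $L_n$. I do assume a bounded density of $(Y,W)$, a
square-integrable kernel and a Lipschitz condition in the parameter. BHP do not
list these, although their derivation relies on regularity of the same kinds.

Existing arguments use considerably more machinery. BHP combine a uniform
convergence rate from \citet{Pollard} with a truncated eigenfunction expansion
and a Gaussian approximation in growing dimension from \citet{SZ}. The closest
results for quantile regression are those of \citet{Zheng} and \citet{MLP}. The
latter authors remove the estimated parameter by means of Vapnik--Chervonenkis
classes, a Hoeffding decomposition, the maximal inequalities of \citet{Sherman}
and a uniform bound of Zheng's. For a known parameter, normal limits of such
quadratic forms are usually taken from \citet{Hall} or \citet{deJong}.
\citet{Huang} obtain chi-square approximations through spectral truncation,
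Lindeberg replacement and an anti-concentration inequality, and \citet{Liu} find
sharp rates when the kernel does not change with $n$.

The proof here uses none of these results, and has three steps. The chi-square
sum is asymptotically normal, as its moment generating function shows. Replacing
the summands of $T_n$ one at a time by Gaussian functions turns $T_n$ into that
sum, with no truncation. Finally, estimating the parameter changes the residuals
by a total of order $n^{1/2}$, and this is so little that a fixed finite net and
the Cauchy--Schwarz inequality control the effect. The replacement method is that
of \citet{Lindeberg}, as extended to nonlinear statistics by \citet{Rotar} and
\citet{Chatterjee}. Finite nets in a local parameter are also classical
\citep{Bickel}, and \citet{HM} justify simulated critical values by matching two
normal limits. The contribution of this paper is the correction, together with
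the observation that these devices suffice.

Section 2 describes the test and the counterexample. Section 3 states the
corrected result, and Section 4 offers concluding remarks. The formal
assumptions and the main proofs are in the Appendix.

\section{Berkson Errors and the Exogeneity Test}

\subsection{The Model and the Test Statistic}

The observations $(Q_i,P_i,Y_i,W_i)$, $i\le n$, are independent and identically
distributed. Write $X=(Y,W)$, and let $f$ be its density. In \eqref{model}, $U$
is uniform on $[0,1]$, the distribution $F_\epsilon$ of $\epsilon$ is known, and
$G$ is continuous and strictly increasing in $U$. Its inverse in that argument,
extended by 0 and 1, is $g(p,y,q,\theta_0)$, where $g$ is known and
$\theta_0\in\mathbb R^d$ is estimated by $\hat\theta$. Fix $\tau\in(0,1)$. BHP's
residual is
\begin{equation}\label{out}
\xo(\theta)=\int I[g(P+e,Y,Q,\theta)\le\tau]\,dF_\epsilon(e)-\tau .
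\end{equation}
More generally, a \emph{residual} $\xi(\theta)$ is any function of $\theta$ and
one observation with values in $[-\tau,1-\tau]$. An omitted argument means
$\theta=\theta_0$. The test is built on the moment condition
\begin{equation}\label{moment}
E(\xi\mid X)=0,
\end{equation}
which for $\xi=\xo$ is BHP's equation (7).

Let $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ be the norm and inner product of
$L_2(\mathbb R^2)$. For a symmetric kernel $K$ and a bandwidth $h=h_n$, put
\[
k_x(x')=\frac1h K\Big(\frac{x_1-x_1'}{h}\Big)K\Big(\frac{x_2-x_2'}{h}\Big),
\qquad k_i=k_{X_i}.
\]
Then $\ip{k_x}{k_{x'}}=\kappa((x-x')/h)$, where
$\kappa(s)=(K*K)(s_1)\,(K*K)(s_2)$ is a probability density with maximum
$\kappa_0=\kappa(0)$. The statistic is $T_n=T_n(\hat\theta)$, where
\[
T_n(\theta)=\Big\|n^{-1/2}\sum_{i=1}^n\xi_i(\theta)k_i\Big\|^2 .
\]
For $\xi=\xo$ this is BHP's $nh^2\int(S_n-\tau\hat f_{YW})^2$, with the integral
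taken over the plane.

For a function $u\ge0$ in $L_1\cap L_2$, let
$\lambda_1(u)\ge\lambda_2(u)\ge\dots\ge0$ be the eigenvalues of the integral
operator $\mathcal C_u$ with kernel $u(x)\kappa((x-x')/h)$. Given an estimated
function $\hat u$ and a truncation point $1\le L_n\le\infty$, set
\[
\omega_n=\sum_{j\le L_n}\lambda_j(\hat u)\chi_j^2,
\qquad
\rho_n=\sum_{j>L_n}\lambda_j(\hat u).
\]
The $\chi_j^2$ have one degree of freedom and are independent of each other and
of the data. The test of level $\alpha\in(0,1)$ rejects when $T_n$ exceeds the
$1-\alpha$ quantile of $\omega_n$ given the data. Two choices of $\hat u$ will be
used:
\[
\hat u_0=\frac{\tau(1-\tau)}{nh}\sum_{i=1}^n k_i,
\qquad
\hat u_1=\frac1{nh}\sum_{i=1}^n\xi_i(\hat\theta)^2k_i .
\]
BHP take $\xi=\xo$, $\hat u=\hat u_0$ and any $L_n\to\infty$ with
$L_n=o(n^{1/3})$. They assert that under exogeneity $T_n-\omega_n\to^p0$, and
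that the distribution of $\omega_n$ approximates that of $T_n$.

\subsection{A Counterexample}

Let $X$ be uniform on $[0,1]^2$, let $P$ equal $W$ plus independent standard
normal noise, and let $\epsilon\sim N(0,\nu^2)$. Take $U$, $\epsilon$ and $(P,X)$
to be independent, so that the price is exogenous and the instrument is valid.
With $\Phi$ the standard normal distribution function, let
\begin{equation}\label{example}
Q=\theta_0-(P+\epsilon)+\Phi^{-1}(U),\qquad g(p,y,q,\theta)=\Phi(q+p-\theta).
\end{equation}
The maximum likelihood estimator is the sample mean of $Q+P$, which is exactly
normal, and $g$ has bounded derivatives of all orders. Let $K$ be the triangular
kernel on $[-1,1]$ and $h=n^{-a}$ with $0<a<1/2$. All of BHP's assumptions then
hold.

\begin{proposition}\label{false}
In this model, with $\xi=\xo$ and $\hat u=\hat u_0$, both of BHP's assertions
fail in each of the following cases.
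\begin{enumerate}[(i)]
\item $\nu>0$, $\tau\ne1/2$, and $a$ and $L_n$ are arbitrary. The rejection
probability tends to one.
\item $\nu>0$, $\tau=1/2$, $a=1/12$ and $L_n=\lceil n^{3/10}\rceil$. The
rejection probability tends to zero.
\item $\nu\ge0$, $\tau=1/2$, $a=1/6$ and $L_n=o(n^{1/3})$. The rejection
probability tends to one.
\end{enumerate}
\end{proposition}

The first two failures have a common source. BHP's derivation replaces
$g(P+e,Y,Q,\theta_0)$ by $U$. The two are equal when $e$ is the household's own
error, but in \eqref{out} $e$ is a variable of integration. The third failure
occurs even without Berkson errors. It arises because the eigenvalues shrink
with $h$, so that $o(h^{-2})$ of them carry a vanishing share of the total.

\section{The Null Distribution}

\subsection{The Main Result}

Assumptions \ref{A1} and \ref{A2} of the Appendix require that $\hat\theta$ be
root-$n$ consistent, that $\xi(\theta)$ be Lipschitz in conditional mean near
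$\theta_0$, that $f$ be bounded with support in $[0,1]^2$, that $K$ be a
square-integrable symmetric density on $[-1,1]$, and that $h\to0$ and
$nh^2\to\infty$. Define
\[
v(x)=E(\xi^2\mid X=x)f(x),\qquad \mu=\kappa_0E\xi^2,\qquad
\sigma^2=2\|\kappa\|^2\|v\|^2,
\]
and let $\Pr^*$ denote probability given the data.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{moment} hold, with
$E\xi^2>0$. Take $\hat u=\hat u_1$. If $\xi\in\{-\tau,1-\tau\}$ almost surely,
$\hat u=\hat u_0$ may be taken instead. Then:
\begin{enumerate}[(a)]
\item $(T_n-\mu)/h\to^dN(0,\sigma^2)$;
\item $T_n-\omega_n\to^p0$ if and only if $\rho_n\to^p0$;
\item $\sup_z|\Pr(T_n\le z)-\Pr^*(\omega_n\le z)|\to^p0$ if and only if
$\rho_n/h\to^p0$.
\end{enumerate}
\end{theorem}

Part (c) is the statement that justifies the critical values, since part (b)
says only that $T_n$ and $\omega_n$ tend to the same constant. The remainder
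$\rho_n=\kappa_0\int\hat u-\sum_{j\le L_n}\lambda_j(\hat u)$ can be computed from
the retained eigenvalues. It can also be bounded in advance.

\begin{proposition}\label{trunc}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\hat u$ be $\hat u_0$ or
$\hat u_1$. If $L_nh^2\to0$, then $\omega_n\to^p0$. If $K$ is Lipschitz on
$\mathbb R$ and $h\le1$, then $\rho_n\le C/(L_nh^2)$ for a constant $C$.
\end{proposition}

For a Lipschitz kernel, therefore, $L_nh^2\to\infty$ is enough in part (b), and
$L_nh^3\to\infty$ is enough in part (c).

\subsection{Restoring the Moment Condition}

The remedy for the first two failures is to integrate out the Berkson error
before forming the residual, as \citet{KS} do for mean regression. Put
\[
F_\theta(q)=\int g(P+e,Y,q,\theta)\,dF_\epsilon(e),
\qquad
\xin(\theta)=I[F_\theta(Q)\le\tau]-\tau .
\]
Without Berkson errors, $\xin$ and $\xo$ coincide.

\begin{corollary}\label{cor}
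Let Assumptions \ref{A1} and \ref{A2} hold for $\xi=\xin$. Suppose either that
(i) $\epsilon=0$ and $\Pr(U\le\tau\mid X)=\tau$, or that (ii) $U$, $\epsilon$ and
$(P,Y,W)$ are independent. Then conclusions (a)--(c) hold with BHP's weights
$\lambda_j(\hat u_0)$.
\end{corollary}

\begin{proof}
In case (i), $\xin=I[U\le\tau]-\tau$. In case (ii), $F_{\theta_0}$ is the
distribution function of $Q$ given $(P,Y,W)$ and is continuous, so
$F_{\theta_0}(Q)$ is conditionally uniform. In both cases $\xin$ satisfies
\eqref{moment} and takes only the values $-\tau$ and $1-\tau$.
\end{proof}

The joint independence in (ii) is a stronger null hypothesis than BHP's, which
restricts the relation of $U$ to $(P,Y)$ and to $(Y,W)$ separately.

\section{Conclusions}

The chi-square approximation needs a residual with conditional mean zero,
weights that reflect its variance, and enough eigenvalues. Given these and
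Assumptions \ref{A1} and \ref{A2}, it follows from second and fourth moment
calculations. The corrections concern the exogeneity test alone. BHP's demand
and welfare estimates are computed without it, and I have not recomputed the
univariate version of the test that they apply to gasoline demand.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Assumptions}

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $\hat\theta-\theta_0=O_p(n^{-1/2})$.
\item There is a constant $C_0>0$ such that, for all $\theta$ near $\theta_0$
and all small $\delta>0$,
\[
E\Big[\sup_{|\theta'-\theta|\le\delta}|\xi(\theta')-\xi(\theta)|\;\Big|\;X\Big]
\le C_0\delta\quad\text{almost surely.}
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
\begin{enumerate}[(i)]
\item $f$ is bounded and vanishes outside $[0,1]^2$.
\item $K$ is a square-integrable, symmetric probability density on $[-1,1]$.
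\item $h\to0$ and $n^{-1/2}=o(h)$.
\end{enumerate}
\end{assumption}

Throughout, $C$ denotes a constant that does not depend on $n$, and a supremum
may be replaced by a measurable majorant. Assumption \ref{A1}(ii) is a
conditional form of a condition of \citet{Huber}. It holds in either of the
following situations.

First, suppose that $\xi(\theta)+\tau$ is an indicator $I[Q\le q(P,Y,\theta)]$,
or an average of such indicators as in \eqref{out}. Suppose that the thresholds
are uniformly Lipschitz in $\theta$ and that $Q$ has a bounded density given
$(P,Y,W)$. An indicator can change within distance $\delta$ of $\theta$ only if
$|Q-q(P,Y,\theta)|\le C\delta$, and this event has conditional probability
$O(\delta)$. This covers model \eqref{example}.

Second, consider case (ii) of Corollary \ref{cor} with BHP's series
specification. That is, $g$ is affine in $\theta$ with bounded coefficients.
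Suppose that $g$ is nondecreasing in $q$ for all $\theta$ near $\theta_0$. Then
$\xin$ can change only if $Q$ lies in the interval
$\{q:|F_\theta(q)-\tau|\le C\delta\}$. Since
$2F_\theta-F_{\theta_0}=F_{2\theta-\theta_0}$ is nondecreasing, the true
distribution function $F_{\theta_0}$ rises by at most $4C\delta$ on that
interval.

\subsection{Proof of Theorem \ref{main}}

The hypotheses of the theorem are in force in Lemmas \ref{chi}--\ref{est}. A
change of variables shows that, for all $x,x'$ and $p\ge1$,
\begin{equation}\label{basic}
0\le\ip{k_x}{k_{x'}}\le\kappa_0,
\qquad
E\ip{k_x}{k_X}^p\le\kappa_0^{p-1}\|f\|_\infty h^2 .
\end{equation}

Define $(\mathcal K\phi)(x)=\ip{k_x}{\phi}$. This is convolution with a
symmetric nonnegative function of integral $h$, so
$\|\mathcal K\phi\|\le h\|\phi\|$. Also
$\|\mathcal K\phi\|_\infty\le\kappa_0^{1/2}\|\phi\|$. The operator
$\mathcal C_u=(u\mathcal K)\mathcal K$ has the same nonzero eigenvalues, with
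multiplicities, as the positive operator
$\Sigma_u=\mathcal K(u\mathcal K)=\int u(x)\,k_x\otimes k_x\,dx$. Taking the
traces of $\Sigma_u$ and $\Sigma_u^2$ gives
\begin{equation}\label{traces}
\sum_j\lambda_j(u)=\kappa_0\int u,
\qquad
\sum_j\lambda_j(u)^2=h^2\int\kappa(s)^2\ip{u}{u(\cdot+hs)}\,ds
\le h^2\|\kappa\|^2\|u\|^2 .
\end{equation}

\begin{lemma}[The chi-square sum]\label{chi}
If $u_n\ge0$ are nonrandom and integrable and $\|u_n-v\|\to0$, then
$h^{-1}\sum_j\lambda_j(u_n)(\chi_j^2-1)\to^dN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda_j(u_n)$. Translation is continuous in $L_2$, so
\eqref{traces} gives $h^{-2}\sum_j\lambda_j^2\to\sigma^2/2$. Moreover,
\[
\lambda_1=\sup_{\|\phi\|=1}\int u_n(\mathcal K\phi)^2
\le\|v\|_\infty h^2+\kappa_0^{1/2}h\|u_n-v\|=o(h).
\]
Hence, for each real $t$ and large $n$, the logarithm of the moment generating
function is
\[
\sum_j\Big[-\frac12\log\Big(1-\frac{2t\lambda_j}h\Big)-\frac{t\lambda_j}h\Big]
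=(1+o(1))\frac{t^2}{h^2}\sum_j\lambda_j^2\to\frac{t^2\sigma^2}2 .\qedhere
\]
\end{proof}

\begin{lemma}[The true parameter]\label{swap}
$(T_n(\theta_0)-\mu)/h\to^dN(0,\sigma^2)$.
\end{lemma}

\begin{proof}
The random functions $\zeta_i=\xi_ik_i$ have mean zero by \eqref{moment}, and
covariance operator $\Sigma_v$. Let $\psi_j$ be orthonormal eigenfunctions of
$\Sigma_v$, and put $\gamma_i=\sum_j\lambda_j(v)^{1/2}N_{ij}\psi_j$, where the
$N_{ij}$ are independent standard normal variables, independent of the data. For
fixed $\phi$, the variable $\ip{\gamma_i}{\phi}$ is normal with the same mean and
variance as $\ip{\zeta_i}{\phi}$. Its fourth moment is three times its squared
variance, and $|\xi_i|\le1$. Thus, whether $Z_i$ stands for $\zeta_i$ or for
$\gamma_i$,
\begin{equation}\label{mom}
E\ip{Z_i}{\phi}^p\le3E\ip{k_X}{\phi}^p,\qquad p=2,4 .
\end{equation}
In both cases $\|Z_i\|^2$ has mean $\mu$ and bounded variance. Therefore
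$n^{-1}\sum_i\|Z_i\|^2=\mu+o_p(h)$, and
\[
\frac1h\Big(\Big\|n^{-1/2}\sum_iZ_i\Big\|^2-\mu\Big)=J(Z)+o_p(1),
\qquad
J(Z)=\frac1{nh}\sum_{i\ne j}\ip{Z_i}{Z_j}.
\]
For $Z=\zeta$ the squared norm is $T_n(\theta_0)$. For $Z=\gamma$ it has exactly
the distribution of $\sum_j\lambda_j(v)\chi_j^2$. By Lemma \ref{chi}, it is
enough to show that $E\varphi(J(\zeta))-E\varphi(J(\gamma))\to0$ for every
bounded $\varphi$ with three bounded derivatives.

Replace $\zeta_i$ by $\gamma_i$ for $i=1,\dots,n$ in turn. At step $i$,
\[
J=J_0+\ip{Z_i}{A},\qquad A=\frac2{nh}\sum_{j\ne i}Z_j,
\]
where $(J_0,A)$ is independent of $(\zeta_i,\gamma_i)$. For fixed $x$, the
variables $\ip{k_x}{Z_j}$ are independent and centered. By \eqref{mom} and
\eqref{basic}, their second and fourth moments are at most $Ch^2$. Hence
\[
E\ip{k_x}{A}^4\le C(nh)^{-4}(nh^2+n^2h^4)\le Cn^{-2}.
\]
Applying \eqref{mom} conditionally on $A$ gives $E\ip{Z_i}{A}^4\le Cn^{-2}$, and
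so $E|\ip{Z_i}{A}|^3\le Cn^{-3/2}$. Expand $\varphi(J)$ about $J_0$. The terms of
order at most two have the same expectation for both choices of $Z_i$. Each step
therefore changes $E\varphi(J)$ by at most $Cn^{-3/2}$, and the $n$ steps change
it by at most $Cn^{-1/2}$.
\end{proof}

\begin{lemma}[The estimated parameter]\label{est}
$T_n(\hat\theta)-T_n(\theta_0)=o_p(h)$.
\end{lemma}

\begin{proof}
By Assumption \ref{A1}(i), it is enough to prove the bound uniformly over
$\theta=\theta_0+n^{-1/2}t$, $|t|\le M$, for each fixed $M$. Constants may depend
on $M$. Put
\[
\Delta_i(t)=\xi_i(\theta_0+n^{-1/2}t)-\xi_i,
\qquad D_i=\sup_{|t|\le M}|\Delta_i(t)|,
\]
so that $D_i\le1$ and $E(D_i\mid X_i)\le Cn^{-1/2}$. Also put
\[
a_{ij}=\ip{k_i}{k_j},\qquad b_i=\frac1n\sum_{j\ne i}a_{ij}\xi_j,\qquad
B(t)=\sum_i\Delta_i(t)b_i .
\]
Expanding the square gives
\[
|T_n(\theta)-T_n(\theta_0)-2B(t)|
\le\frac{3\kappa_0}n\sum_iD_i+\frac1n\sum_{i\ne j}a_{ij}D_iD_j .
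\]
The right side is free of $t$, and by \eqref{basic} its mean is at most
$C(n^{-1/2}+h^2)=o(h)$. It remains to bound $B$.

First fix $t$. Then $n^2EB(t)^2$ is the sum of
$E[a_{ij}a_{i'j'}\Delta_i\Delta_{i'}\xi_j\xi_{j'}]$ over $i\ne j$ and $i'\ne j'$.
By \eqref{moment}, a term vanishes if $j$ or $j'$ occurs only once among the four
indices. Two kinds of term remain. At most $2n^2$ have $\{i,j\}=\{i',j'\}$, and
each is bounded by $E[a_{ij}^2D_i]\le Ch^2n^{-1/2}$. At most $n^3$ have $j=j'$
and $i\ne i'$, and each is bounded by $E[a_{ij}a_{i'j}D_iD_{i'}]\le Ch^4/n$. Thus
\begin{equation}\label{point}
EB(t)^2\le C(h^2n^{-1/2}+h^4)=o(h^2).
\end{equation}

Now fix $\eta>0$ and a finite $\eta$-net $\{t_l\}$ in the ball $|t|\le M$. The
net does not depend on $n$. Let
$D_{il}=\sup_{|t-t_l|\le\eta}|\Delta_i(t)-\Delta_i(t_l)|\in[0,1]$. By Assumption
\ref{A1}(ii), the mean and variance of $\sum_iD_{il}$ are at most
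$C_0\eta n^{1/2}$. By Chebyshev's inequality, with probability tending to one,
$\sum_iD_{il}\le2C_0\eta n^{1/2}$ for every $l$. On that event, for $|t|\le M$ and
$|t-t_l|\le\eta$, the Cauchy--Schwarz inequality gives
\[
|B(t)-B(t_l)|^2\le\Big(\sum_iD_{il}\Big)\Big(\sum_i2D_ib_i^2\Big)
\le4C_0\eta\,n^{1/2}\sum_iD_ib_i^2 .
\]
The last expression is free of $t$ and $l$. Given observation $i$, the terms of
$b_i$ are independent and centered, so the conditional mean of $b_i^2$ is at most
$Ch^2/n$. The last expression therefore has mean at most $C\eta h^2$, with $C$
independent of $\eta$. Markov's inequality and \eqref{point} now give, for each
$c>0$,
\[
\limsup_n\Pr\Big(\sup_{|t|\le M}|B(t)|>2ch\Big)\le C\eta/c^2 .
\]
Let $\eta\to0$.
\end{proof}

Lemmas \ref{swap} and \ref{est} prove part (a). The other two parts also use the
consistency of kernel averages. Let $m(\xi)$ be $\tau(1-\tau)$, $\xi$ or $\xi^2$,
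and put $r(x)=E[m(\xi)\mid X=x]f(x)$ and
$\hat r=(nh)^{-1}\sum_im(\xi_i(\hat\theta))k_i$. Under Assumptions \ref{A1} and
\ref{A2} alone,
\begin{equation}\label{kernel}
\|\hat r-r\|\to^p0,\qquad \int\hat r=\int r+O_p(n^{-1/2}).
\end{equation}
Indeed, $n^{-1}\sum_i|\xi_i(\hat\theta)-\xi_i|=O_p(n^{-1/2})$ because
$ED_i\le Cn^{-1/2}$. So replacing $\hat\theta$ by $\theta_0$ changes $\int\hat r$
by $O_p(n^{-1/2})$, and changes $\hat r$ by $O_p(n^{-1/2}/h)$ in norm. After this
replacement, $\int\hat r$ is a sample mean of bounded variables. The integrated
variance of $\hat r$ is then at most $\kappa_0/(nh^2)$, and its mean is the
mollification $h^{-1}\mathcal Kr$, which tends to $r$ in $L_2$.

By \eqref{traces} and \eqref{kernel}, the conditional variance of $\omega_n$ is
$O_p(h^2)$ for either choice of $\hat u$. Hence, again without \eqref{moment},
\begin{equation}\label{omega}
\omega_n=\sum_{j\le L_n}\lambda_j(\hat u)+O_p(h)
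=\kappa_0\int\hat u-\rho_n+O_p(h).
\end{equation}

If $\xi\in\{-\tau,1-\tau\}$, then \eqref{moment} gives $v=\tau(1-\tau)f$. So in
both cases of the theorem, \eqref{kernel} yields $\|\hat u-v\|\to^p0$ and
$\kappa_0\int\hat u=\mu+o_p(h)$. Part (a) and \eqref{omega} now give
$T_n-\omega_n=\rho_n+O_p(h)$, which proves part (b).

For part (c), convergence in probability can be checked along almost surely
convergent subsequences. So fix the data, and treat the limits just obtained as
nonrandom. Weak convergence to a continuous distribution function is uniform.
By part (a), it therefore suffices to show that $(\omega_n-\mu)/h$ converges to
$N(0,\sigma^2)$ if and only if $\rho_n/h\to0$. Lemma \ref{chi} gives this
convergence for the untruncated sum. The omitted terms are nonnegative with total
mean $\rho_n$, so they do not affect the limit if $\rho_n/h\to0$. Conversely,
$(\omega_n-\mu)/h$ has bounded variance and mean $-\rho_n/h+o(1)$. A weakly
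convergent sequence with bounded variances is uniformly integrable, so
convergence to $N(0,\sigma^2)$ forces $\rho_n/h\to0$. \qed

\subsection{Truncation and the Counterexample}

\begin{proof}[Proof of Proposition \ref{trunc}]
By Cauchy--Schwarz and \eqref{traces},
$\sum_{j\le L_n}\lambda_j(\hat u)\le L_n^{1/2}h\|\kappa\|\|\hat u\|$. The first
claim follows from \eqref{kernel} and \eqref{omega}.

For the second claim, $\int\hat u\le1$ gives $\rho_n\le\kappa_0$, so assume that
$h^{-2}\le L_n<\infty$. For $x$ in the support of $\hat u$, the function $k_x$
vanishes outside $[-2,3]^2$. Divide this square into
$\lfloor L_n^{1/2}\rfloor^2$ equal square cells, and let $\Pi$ be the orthogonal
projection on the span of their indicators. The Lipschitz constant of $k_x$ is at
most $Ch^{-2}$. So $k_x-\Pi k_x$ is bounded by $Ch^{-2}L_n^{-1/2}$, and it
vanishes outside a set of area $Ch^2$. The sum of the $L$ largest eigenvalues of
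a positive trace-class operator $\Sigma$ is at least
$\operatorname{tr}(\Pi\Sigma)$ for every orthogonal projection $\Pi$ of rank at
most $L$ \citep{Fan}. Hence
\[
\rho_n\le\operatorname{tr}(\Sigma_{\hat u}-\Pi\Sigma_{\hat u})
=\int\hat u(x)\|k_x-\Pi k_x\|^2dx\le\frac{C}{L_nh^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{false}]
Assumptions \ref{A1} and \ref{A2} hold in model \eqref{example}. The variable
$R=Q+P-\theta_0$ is $N(0,1+\nu^2)$ and independent of $X$. With $\epsilon'$ an
independent copy of $\epsilon$,
$\xo=\Pr(R+\epsilon'\le\Phi^{-1}(\tau)\mid R)-\tau$. Therefore
\[
E(\xo\mid X)=\beta,\qquad
\beta=\Phi\Big(\frac{\Phi^{-1}(\tau)}{\sqrt{1+2\nu^2}}\Big)-\tau .
\]
In case (i), $\beta\ne0$, and \eqref{kernel} with $m(\xi)=\xi$ gives
$T_n/(nh^2)\to^p\beta^2$. Thus $T_n$ diverges, whereas the conditional mean of
$\omega_n\ge0$ is at most $\kappa_0/4$.

In cases (ii) and (iii), $\beta=0$, and Theorem \ref{main}(a) gives
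$T_n\to^p\mu>0$. In case (ii), $\xo=\Phi(-R/\nu)-1/2$ lies strictly between
$-1/2$ and $1/2$, so $\mu<\kappa_0/4$. But $L_nh^2\to\infty$, so
$\omega_n\to^p\kappa_0/4$ by Proposition \ref{trunc} and \eqref{omega}. In case
(iii), $L_nh^2\to0$, so $\omega_n\to^p0$ by Proposition \ref{trunc}. In both
cases the critical value has the same constant limit as $\omega_n$, and the
claims follow.
\end{proof}

\end{document}
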